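# Guaranteed ESG Investment: The Price of Confidence in Large Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio that meets an environmental, social and governance (ESG) floor on estimated scores may miss it on the true scores. We ask how much out-of-sample Sharpe ratio must be given up to push the probability of a miss below $e^{-\rho T}$, when the number of assets is proportional to the sample size $T$. Scores are Gaussian and independent of returns, and the guarantee must hold for every mean score vector and every return sample. For a known score covariance, we obtain the guarantee in finite samples from an explicit uncertainty set around a James–Stein estimate. Conversely, when the mean scores are randomly rotated, every guaranteed rule must with high probability be robust to essentially the same set. For Gaussian returns with known covariance, under mild growth conditions and in the same averaged sense, no rule with a larger exponent asymptotically beats our portfolio. When the two covariance matrices are proportional and the floor binds, we find the whole frontier between Sharpe ratio and $\rho$ in closed form. Finally, a determinant inequality gives finite-sample guarantees for regularized portfolios when neither covariance matrix is known.

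**Keywords:** Out-of-sample Sharpe ratio; Robust optimization; Large deviations; Shrinkage

## 1 Introduction

An investor who follows Markowitz (1952) and has an ESG mandate chooses weights on $p$ assets by solving

$$\max_w\; w^\top\mu-\frac{\gamma}{2}w^\top\Sigma w\qquad\text{s.t.}\quad w^\top s\ge0. \tag{1.1}$$

Here $\mu$ and $\Sigma$ are the mean and covariance of excess returns, and $s$ is the vector of expected ESG scores minus the target level. For a net long portfolio, the constraint says that the average score reaches the target.

Wu, Lu and Yang (2026) study a regularized sample version of (1.1), with the constraint imposed as an equality and $p$ proportional to the sample size $T$. When the regularization matrix is a large multiple of $\Sigma$, they find that noise in the estimated scores *raises* the out-of-sample (OOS) Sharpe ratio (SR). As Remark 3 shows, this gain comes with a miss of the true floor.

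A fund that promises an ESG level therefore has to decide how sure it wants to be. **What is the highest SR available if the floor may be missed with probability at most $e^{-\rho T}$?** The exponential scale is the relevant one for short samples: with $T=90$, a one-in-a-thousand guarantee already has $\rho\approx0.08$.

In fixed dimension, questions of this kind have a clean answer. The best procedure is robust to a relative entropy ball of radius $\rho$ (Van Parys et al., 2021; Sutter et al., 2021), which for a Gaussian mean is an ellipsoid around the sample mean. When $p/T\to c>0$, that ellipsoid no longer delivers its guarantee. Enlarging it until it covers $s$ restores the guarantee but wastes SR.

In this paper we identify the set that should replace it. Throughout, scores are i.i.d. Gaussian with covariance $\Omega$ and independent of returns, and short sales are allowed. The contributions are as follows.

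1. For known $\Omega$, we construct an uncertainty set that is valid for all $p$ and $T$ (Theorem 1). We prove a finite-sample converse for all measurable rules under randomly rotated mean scores (Theorem 2). For a bounded number of blocks and polynomially bounded inputs, the two results match up to a power of $T$ in the failure probability.

2. For Gaussian returns, known $\Sigma$ and $\Omega$, and mild growth conditions, the resulting portfolio is asymptotically optimal in randomly rotated markets (Theorem 3). No relation between $\Sigma$ and $\Omega$ is needed beyond a polynomial bound on the condition number of $\Sigma^{-1}\Omega$.

3. When moreover $\Omega\propto\Sigma$ and the floor binds, we compute the frontier between SR and $\rho$ (Theorem 4). It first falls like $\sqrt\rho$, and it reaches zero at a finite exponent.

4. We prove a determinant inequality that guarantees the floor with $\Sigma$ and $\Omega$ both unknown, for any regularization matrix computed from returns (Theorem 5). In the setting of item 3, with $\Sigma$ still known, it comes within $O(\rho)$ of the frontier for small $\rho$ (Proposition 1).

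This paper is related to work on ESG portfolios and on estimation risk. Pedersen et al. (2021) derive the ESG-efficient frontier for known inputs. Avramov et al. (2022) study the pricing of rating uncertainty, and Berg et al. (2022) correct return regressions for attenuation by rating noise. Meng et al. (2025) estimate the OOS SR of large regularized portfolios, and Da et al. (2024) bound the SR that can be learned from noisy alphas.

It also belongs to the literature on data-driven optimization. The closest results are those of Van Parys et al. (2021) and Sutter et al. (2021), which rest on a statistic of fixed dimension. Gupta (2019) and Yabe and Maehara (2020) reduce the size of uncertainty sets through Bayesian or large-sample arguments. Hong et al. (2021) and Lam and Qian (2019) obtain feasibility by splitting the sample, the latter with optimality along a given solution path. In high dimension, Gupta and Rusmevichientong (2021) treat uncertain objectives, and Huang et al. (2024) estimate noisy constraints under Frobenius loss. To our knowledge, no earlier result gives the optimal trade-off between objective value and violation exponent when the dimension is proportional to the sample size.

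Several tools are borrowed. Confidence sets centered at the estimator of James and Stein (1961) go back to Stein (1962) and Casella and Hwang (1983). Our converse combines a change of measure, in the tradition of Hoeffding (1965), with the Gaussian priors of Efron and Morris (1973). Theorem 5 uses rotations of time, as in Läuter (1996), and a Jacobian argument in the spirit of Weyl (1939) and Ramer (1974).

Section 2 states the problem and defines the portfolio. Section 3 contains the theory, Section 4 evaluates the frontier in an example, and Section 5 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection on a subspace $V$, and $x_+=\max(x,0)$. The convex conjugate of $f$ is $f^*$.

## 2 Guaranteed ESG-Constrained Problem

We observe returns $R=(r_1,\dots,r_T)$ and scores $a_1,\dots,a_T$, from which the target has been subtracted. Their sample means are $\hat\mu$ and $\hat s$. A *rule* is a measurable, possibly randomized, map from these data to a portfolio $w\in\mathbb R^p$. Its OOS SR is $\theta(w)=w^\top\mu/\sqrt{w^\top\Sigma w}$, with $\theta(0)=0$.

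A rule is **$\delta$-guaranteed** if

$$\mathbb P_s(w^\top s<0\mid R)\le\delta\qquad\text{for every } s\in\mathbb R^p\text{ and every } R. \tag{2.1}$$

Conditioning on $R$ means that the ESG promise does not rely on a model for returns. If $\delta=e^{-\rho T}$, we call $\rho$ the *exponent* of the guarantee.

**The uncertainty set.** Take $L$ with $L\Omega L^\top=I_p$, and put $y=L\hat s$, $\beta=Ls$ and $w=L^\top u$. Then $w^\top s=u^\top\beta$.

Split $\mathbb R^p$ into orthogonal nonzero subspaces $E_1,\dots,E_J$, called *blocks*, which may depend on $R$. Write $y_j=\Pi_{E_j}y$, $k_j=\dim E_j-1$, $c_j=k_j/T$ and $V=\operatorname{span}(y_1,\dots,y_J)$. For $c\ge0$ define

$$\phi_c(t)=\tfrac12\sup_{0\le b<1}\{bt^2+c\log(1-b)\},\qquad \Phi(y)=\sum_{j=1}^J\phi_{c_j}(\|y_j\|). \tag{2.2}$$

Thus $\phi_0(t)=t^2/2$. For $c>0$, $\phi_c(t)$ equals $\frac12\{t^2-c-c\log(t^2/c)\}$ when $t^2>c$, and zero otherwise. The uncertainty set and its cone of robust portfolios are

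$$\mathcal U_\rho=\{\xi\in V:\mathcal I(\xi)\le\rho\},\qquad \mathcal I(\xi)=\Phi(y)+\Phi^*(\xi)-\xi^\top y, \tag{2.3}$$

$$\mathcal C_\rho=\{u\in V: u^\top\xi\ge0\text{ for all }\xi\in\mathcal U_\rho\}.$$

The radius is calibrated from independent variables $Z_j\sim\mathcal N(0,1)$ and $X_j\sim\chi^2_{k_j}$. Let

$$\Gamma=\frac12\sum_jZ_j^2+\frac12\sum_{j:\,k_j\ge1}\Big\{X_j-k_j-k_j\log\frac{X_j}{k_j}\Big\},$$

and define $\rho(\delta)$ by $\mathbb P\{\Gamma>T\rho(\delta)\}=\delta$.

**The portfolio.** Choose $F$ such that $F^\top\Sigma F=I_p$ and $F^\top\Omega F=\Lambda$ is diagonal. Take $L=\Lambda^{-1/2}F^\top$, and put $m=F^\top\mu$ and $x=F^\top\hat\mu$.

Group the coordinates into *tiers* $H_1,\dots,H_M$ of similar rating noise. Precisely, we require $\bar\Lambda\preceq\Lambda\preceq(1+\epsilon)\bar\Lambda$ for some $\epsilon\in[0,1]$ and some diagonal $\bar\Lambda$ that is constant on each tier. Let $p_h=\dim H_h$, and let $x_h$ and $y_h$ be the components in $H_h$.

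The blocks are the lines $\operatorname{span}(x_h)$ and their orthogonal complements in $H_h$, with zero spaces dropped. Hence $J\le2M$, and almost surely $V=\operatorname{span}\{x_h,y_h:h\le M\}$.

To estimate $m$, let $x_h^\perp$ be the part of $x_h$ orthogonal to $y_h$. Set $\hat m_h=x_h$ if $p_h\le2$, and otherwise

$$\hat m_h=x_h-x_h^\perp+\Big(1-\frac{p_h-2}{T\|x_h^\perp\|^2}\Big)_+x_h^\perp .$$

Our portfolio is $\hat w_\delta=L^\top\hat u$, where

$$\hat u=\arg\max_{u\in\mathcal C_{\rho(\delta)}}\;\hat m^\top\bar\Lambda^{-1/2}u-\frac\gamma2u^\top\bar\Lambda^{-1}u. \tag{2.4}$$

This is a convex problem in at most $2M$ variables.

**Remark 1.** If every block is a line, then $\mathcal U_\rho=\{\xi:\frac12\|\xi-y\|^2\le\rho\}$, the set that is optimal in fixed dimension. Large blocks move its center, change its shape and confine it to $V$. It then covers only the projection $\Pi_V\beta$, which is all that a portfolio in $V$ is exposed to.

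**Remark 2.** Suppose $0<\rho(\delta)<\Phi(y)$, $\hat u\ne0$, and the constraint in (2.4) has a positive multiplier $\kappa$. The worst point of the set then has the form $\nabla\Phi(y-\lambda\hat u)=G(y-\lambda\hat u)$, with $\lambda>0$ and $0\preceq G\preceq I_p$. The first-order condition gives

$$\hat u=(\gamma\bar\Lambda^{-1}+\kappa\lambda G)^{-1}(\bar\Lambda^{-1/2}\hat m+\kappa Gy).$$

In these coordinates $\Sigma$ is $\Lambda^{-1}$ and $\Omega$ is $I_p$. So the solution is a regularized portfolio of the type in Wu et al. (2026), with shrunken means and a shrunken ESG covariance as the regularization matrix.

## 3 Finite-Sample and Asymptotic Analysis

We begin with the assumptions. The finite-sample results use only the first.

**Assumption 1.** The scores $a_t$ are i.i.d. $\mathcal N(s,\Omega)$ with $\Omega\succ0$, and are independent of $R$. Also $T\ge3$.

This is the score model of Wu et al. (2026). It gives $y\sim\mathcal N(\beta,I_p/T)$.

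**Assumption 2.** The returns are i.i.d. $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and $p/T\to c\in(0,\infty)$.

**Assumption 3.** For a constant $K\ge1$, we have $\mu^\top\Sigma^{-1}\mu\le K$ and $s^\top\Omega^{-1}s\le T^K$. The ratio of the extreme eigenvalues of $\Sigma^{-1}\Omega$ is at most $T^K$.

Assumption 3 allows factor structure in both matrices. Under it we can always take $\epsilon=T^{-1/3}$ and $M=O(T^{1/3}\log T)$. If $\Sigma^{-1}\Omega$ has a bounded number of distinct eigenvalues, we can take $\epsilon=0$ and $M=O(1)$.

The first lemma describes the geometry of (2.3).

**Lemma 1.**

*(a) $\phi_c^*(t)=\inf_{0<b<1}\{t^2/(2b)-\frac c2\log(1-b)\}$, and $\Phi^*(\xi)=\sum_j\phi_{c_j}^*(\|\xi_j\|)$.*

*(b) $\mathcal I$ vanishes at the blockwise James–Stein estimate $\nabla\Phi(y)=\sum_j(1-c_j/\|y_j\|^2)_+y_j$, and $\mathcal I(\xi)\ge\frac14\|\xi-\nabla\Phi(y)\|^2$.*

*(c) Let $\rho>0$ and $0\ne u\in V$. Then $u\in\mathcal C_\rho$ if and only if*

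$$\mathcal R(u):=\Phi(y)-\min_{\lambda\ge0}\Phi(y-\lambda u)\ \ge\ \rho .$$

By (c), checking a portfolio takes one scalar minimization.

**Theorem 1.** *Suppose Assumption 1 holds. For any blocks, and conditionally on $R$, $T\,\mathcal I(\Pi_V\beta)$ is stochastically smaller than $\Gamma$. Hence, with conditional probability at least $1-\delta$,*

$$u^\top\beta\ge\min_{\xi\in\mathcal U_{\rho(\delta)}}u^\top\xi\qquad\text{for all }u\in V .$$

*In particular, $\hat w_\delta$ is $\delta$-guaranteed. Moreover, $\mathbb E\Gamma\le4J$ and $\mathbb P(\Gamma>z)\le e(2+2z)^{2J}e^{-z}$ for $z\ge0$.*

If $p=O(T)$ and $\log(1/\delta)=O(T)$, the tail bound gives, for large $T$,

$$T\rho(\delta)\le\log(1/\delta)+1+4J\log T. \tag{3.1}$$

The radius therefore pays for the number of blocks and not for the number of assets.

The next theorem is the converse. It allows a rule to announce any data-dependent ESG level $\ell$. The floor in (2.1) is the case $\ell=0$.

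**Theorem 2.** *Suppose Assumption 1 holds, and fix $R$ and the blocks. Let $(u,\ell)$ be any measurable, possibly randomized, function of the scores such that $\mathbb P_\beta(u^\top\beta<\ell)\le\delta$ for all $\beta$. Draw $\beta$ from a law $\pi$ that is invariant under the orthogonal maps of each block of dimension at least two. Then, for all $\rho\ge0$ and all integers $N\ge\max(p,9)$,*

$$\mathbb P_\pi\Big\{\min_{\xi\in\mathcal U_\rho}u^\top\xi<\ell,\ \ T(\|y\|+2\sqrt\rho)^2\le N\Big\}\le N^{6J}\,\delta\,e^{T\rho}.$$

Suppose $N$ is polynomial in $T$ and $J\log T=o(T)$. A rule whose exponent exceeds $\rho$ by a fixed amount is then robust to $\mathcal U_\rho$ with overwhelming probability, however it was built. This covers sample splitting, Bayesian rules and arbitrary regularization. The theorem does not involve the investor's objective.

We now compare Sharpe ratios. Some averaging is needed, because a rule may guess a good portfolio for one market and use the data only to check it. The **rotated market** replaces $(m,\beta)$ by $(Om,O\beta)$, where $O$ is uniform on the orthogonal maps that preserve every tier. The matrices $\Sigma$ and $\Omega$ are unchanged. The competing rule may depend on $\Sigma$, $\Omega$ and the unrotated $(m,\beta)$, but it does not observe $O$.

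**Theorem 3.** *Suppose Assumptions 1–3 hold, and put $K_1=12K+45$. Let $e^{-KT}\le\delta_T\le1/2$, and let $w$ be any sequence of $\delta_TT^{-K_1M}$-guaranteed rules. In the rotated market,*

$$\theta(w)\le\theta(\hat w_{\delta_T})+O_P\big(\epsilon+\sqrt{M/T}\big).$$

With the tiers described after Assumption 3, $T^{K_1M}=e^{o(T)}$ and the error term vanishes. So no rule with exponent $\rho'>\rho$ asymptotically beats our portfolio with exponent $\rho$. The comparison is made on the same data, and $\hat w_\delta$ needs no knowledge of how the signal is spread over the tiers.

To obtain a formula, we specialize to proportional covariances.

**Assumption 4.** $\Omega=\omega\Sigma$ for a constant $\omega>0$. The numbers $A=\mu^\top\Sigma^{-1}\mu$, $B=\mu^\top\Sigma^{-1}s$ and $C=s^\top\Sigma^{-1}s$ do not depend on $T$, with $B<0$ and $AC>B^2$.

The condition $B<0$ says that the floor binds. We use one tier and $\epsilon=0$. For $\zeta\ge0$ let

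$$\sigma^2(\zeta)=A+c+2B\zeta+(C+c\omega)\zeta^2,\qquad \Theta(\zeta)=\frac{A+B\zeta}{\sigma(\zeta)} .$$

The portfolio $\Sigma^{-1}(\hat\mu+\zeta\hat s)$ has limiting SR $\Theta(\zeta)$ and limiting true exposure $B+C\zeta$. Both are nonnegative exactly for $\zeta$ between $\zeta_0=|B|/C$ and $\zeta_1=A/|B|$. On this interval define

$$\mathcal E(\zeta)=\max_{0\le\lambda<1/(\omega\zeta)}\Big\{\lambda[B+(C+c\omega)\zeta]-\frac\omega2\lambda^2\sigma^2(\zeta)+c\log(1-\lambda\omega\zeta)\Big\}. \tag{3.2}$$

The maximizer is the smaller root of the quadratic equation

$$[B+(C+c\omega)\zeta-\lambda\omega\sigma^2(\zeta)]\,(1-\lambda\omega\zeta)=c\omega\zeta .$$

**Theorem 4.** *Suppose Assumptions 1, 2 and 4 hold. On $[\zeta_0,\zeta_1]$, $\mathcal E$ increases strictly from zero and $\Theta$ decreases strictly to zero. Put*

$$\mathcal F(\rho)=\Theta(\mathcal E^{-1}(\rho))\ \text{ for }\rho\le\mathcal E(\zeta_1),\qquad \mathcal F(\rho)=0\ \text{ otherwise}.$$

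*Fix $\rho>0$ and let $\delta=e^{-\rho T}$.*

*(a) In every market satisfying the assumptions, $\theta(\hat w_\delta)\to\mathcal F(\rho)$ in probability.*

*(b) In the rotated market, every sequence of $\delta$-guaranteed rules satisfies $\theta(w)\le\mathcal F(\rho)+o_P(1)$.*

*(c) With $\nu^2=\omega\sigma^2(\zeta_0)+c\omega^2\zeta_0^2$, as $\rho\downarrow0$,*

$$\mathcal F(\rho)=\Theta(\zeta_0)-\frac{|\Theta'(\zeta_0)|\,\nu}{C}\sqrt{2\rho}+O(\rho).$$

In particular, beyond the exponent $\mathcal E(\zeta_1)$ no guaranteed rule earns a positive limiting SR in the rotated market.

**Remark 3.** The plug-in multiplier converges to $|B|/(C+c\omega)$, which is less than $\zeta_0$. At that value $\Theta$ equals the limit in Proposition 1 of Wu et al. (2026), which increases with $\omega$. The true exposure there is $Bc\omega/(C+c\omega)<0$, so the floor is missed with probability tending to one. The miss is small when $c\omega$ is small relative to $C$. Under a guarantee, noise cannot help: $\mathcal F(\rho)$ is nonincreasing in $\omega$, because a rule can always add noise to its own data.

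In practice $\Sigma$ and $\Omega$ are unknown. Consider a portfolio $w=h+S\hat s$, where the vector $h$ and the symmetric matrix $S$ are functions of $R$. This includes

$$w=\lambda(\hat\Sigma+\eta Q)^{-1}(\hat\mu+\zeta\hat s) \tag{3.3}$$

for fixed $\lambda,\eta,\zeta>0$. Here $\hat\Sigma$ is the sample covariance of returns, and $Q\succ0$ is any matrix computed from returns.

Let $U$ be a $T\times(T-1)$ matrix whose orthonormal columns are orthogonal to $\mathbf 1$, and put $\Xi=T^{-1/2}[a_1,\dots,a_T]U$. Then $\hat\Omega=\Xi\Xi^\top$ is the sample covariance of the scores. With $\kappa_1\ge\dots\ge\kappa_{T-1}$ the eigenvalues of $\Xi^\top S\Xi$, define

$$\mathcal D_w(f)=\frac{\prod_{i=1}^{T-1}(1+f-\kappa_i)_+}{(1+w^\top\hat\Omega w)^{(T+1)/2}} .$$

**Theorem 5.** *Suppose Assumption 1 holds. For all $p$, $T$, $s$ and $\Omega$,*

$$\mathbb E\big[\mathcal D_w\big(w^\top(\hat s-s)\big)\,\big|\,R\big]\le3T .$$

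*Let $\mathcal G$ be a finite list of pairs $(h,S)$ computed from $R$, and say that a candidate passes if $\mathcal D_w(w^\top\hat s)\ge3T|\mathcal G|/\delta$. Any rule that holds a passing candidate, or else holds zero, is $\delta$-guaranteed for every $\Omega$.*

The test uses the whole sample and allows $p>T$. It covers the three matrices $Q$ in the adaptive portfolio of Wu et al. (2026), and their SR estimator may be used to choose among the passing candidates. The next result shows that the test is efficient to first order.

**Proposition 1.** *Suppose Assumptions 1, 2 and 4 hold. Apply Theorem 5 with $\delta=e^{-\rho T}$ to the candidates $\lambda\Sigma^{-1}(\hat\mu+\zeta\hat s)$, where $\lambda,\zeta\in\{1/T,2/T,\dots,T\}$. Hold a passing candidate with the smallest $\zeta$. There are $\rho_0,K_2>0$, depending only on $(A,B,C,c,\omega)$, such that for $0<\rho<\rho_0$,*

$$\theta(w)\ge\mathcal F(\rho)-K_2\rho-o_P(1).$$

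## 4 Numerical Illustration

We evaluate the limiting formulas at $A=1$, $B=-0.5$, $C=2$, $c=0.5$ and $\omega=1$. No simulation is involved.

The benchmark is the ellipsoidal constraint $w^\top\hat s\ge\varrho\sqrt{w^\top\Omega w}$. It selects the multiplier $\zeta$ for which $\varrho=[B+(C+c\omega)\zeta]/(\sqrt\omega\,\sigma(\zeta))$. The probability that the ellipsoid fails to cover $s$ has exponent $\phi_c(\varrho)$. Fixed-dimensional theory would assign it the exponent $\varrho^2/2$.

**Table 1.** Sharpe ratio and exponents along the frontier.

| $\zeta$ | SR | True exposure | Optimal $\mathcal E(\zeta)$ | Coverage $\phi_c(\varrho)$ | Fixed dimension $\varrho^2/2$ |
|---|---|---|---|---|---|
| 0.20 (plug-in) | 0.761 | −0.10 | – | 0 | 0 |
| 0.25 | 0.738 | 0 | 0 | 0 | 0.006 |
| 0.40 | 0.653 | 0.30 | 0.028 | 0 | 0.083 |
| 0.50 | 0.588 | 0.50 | 0.071 | 0 | 0.173 |
| 0.75 | 0.426 | 1.00 | 0.199 | 0.048 | 0.438 |
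| 1.00 | 0.289 | 1.50 | 0.305 | 0.171 | 0.667 |
| 2.00 | 0 | 3.50 | 0.482 | 0.453 | 1.066 |

At an SR of 0.426, the optimal exponent is about four times the one certified by coverage. Coverage certifies no positive exponent at an SR above 0.539, whereas the frontier starts at 0.738. The fixed-dimensional exponents err in the other direction. By Theorem 4(b), no rule attains them at the positive Sharpe ratios on the frontier.

## 5 Conclusion

For Gaussian scores with known covariance, the set (2.3) is sufficient for an ESG guarantee. On average over rotations, and on the exponential scale, it is also necessary. With Gaussian returns of known covariance this yields an asymptotically optimal portfolio, and with proportional covariances an explicit price of confidence.

When the covariance matrices are unknown, Theorem 5 still gives a finite-sample guarantee, but we have not determined the exact frontier. Serially dependent scores and long-only portfolios also remain open.

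## Appendix: Proofs

### A.1 Proof of Lemma 1

(a) By (2.2), $\phi_c(z)\ge\frac12\{bz^2+c\log(1-b)\}$ for every $b$. Taking conjugates gives "$\le$". If $c>0$ and $t\ne0$, choose $z$ with $\phi_c'(z)=t$ and put $b=1-c/z^2$. Then $t=bz$, and $\phi_c^*(t)=tz-\phi_c(z)$ equals the expression in braces. The cases $t=0$ and $c=0$ are immediate. The formula for $\Phi^*$ holds because $\Phi$ is a sum of radial functions on orthogonal blocks.

(b) We have $\phi_c'(t)=(1-c/t^2)_+t$, and $0\le\phi_c''\le2$ almost everywhere. So $\Phi$ is convex with a 2-Lipschitz gradient. Fenchel's equality gives $\mathcal I(\nabla\Phi(y))=0$. For every $v$,

$$\Phi^*(\xi)\ge\xi^\top(y+v)-\Phi(y)-\nabla\Phi(y)^\top v-\|v\|^2 .$$

Take $v=(\xi-\nabla\Phi(y))/2$.

(c) Put $g(\lambda)=\Phi(y-\lambda u)$. Fenchel's inequality gives $\lambda u^\top\xi\ge g(0)-g(\lambda)-\mathcal I(\xi)$. If $\mathcal R(u)\ge\rho>0$, a minimizer $\lambda$ of $g$ is positive, so $u^\top\xi\ge0$ on $\mathcal U_\rho$.

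Conversely, suppose $\mathcal R(u)<\rho$. Let $\lambda_*$ be the largest minimizer of $g$ on $[0,\infty)$, so that $\lambda_*g'(\lambda_*)=0$. For $\lambda>\lambda_*$, the point $\xi=\nabla\Phi(y-\lambda u)$ lies in $V$ and satisfies

$$u^\top\xi=-g'(\lambda)<0,\qquad \mathcal I(\xi)=g(0)-g(\lambda)+\lambda g'(\lambda).$$

The last expression tends to $\mathcal R(u)<\rho$ as $\lambda\downarrow\lambda_*$. Hence $u\notin\mathcal C_\rho$. ∎

### A.2 Proof of Theorem 1

Condition on $R$, and put $\xi=\Pi_V\beta$. Then $\mathcal I(\xi)$ is a sum over blocks. A block with $k_j=0$ contributes $\frac12\|y_j-\beta_j\|^2$, which has the law of $Z_j^2/(2T)$.

Suppose $k_j\ge1$. Let $\alpha$ be the angle between $y_j$ and $\beta_j$, using any fixed direction in $E_j$ if $\beta_j=0$. Then $\|\xi_j\|=\|\beta_j\||\cos\alpha|$ and $\xi_j^\top y_j=\beta_j^\top y_j$. Lemma 1(a) with $b=\cos^2\alpha$ gives

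$$\phi_{c_j}^*(\|\xi_j\|)\le\tfrac12\|\beta_j\|^2-\tfrac{c_j}2\log\sin^2\alpha .$$

Also $\phi_c(t)\le\frac12\{t^2-c-c\log(t^2/c)\}$ for all $t\ne0$. The block therefore contributes at most

$$\frac12\Big\{\|y_j-\beta_j\|^2-c_j-c_j\log\frac{\|y_j\|^2\sin^2\alpha}{c_j}\Big\}.$$

Decompose $\sqrt T(y_j-\beta_j)$ along $\beta_j$ and orthogonally to it. This gives $T\|y_j-\beta_j\|^2=Z_j^2+X_j$ and $T\|y_j\|^2\sin^2\alpha=X_j$, independently across blocks. Summing yields $T\mathcal I(\xi)\le\Gamma$. The simultaneous bound follows because $u^\top\beta=u^\top\xi$ for $u\in V$.

Finally, $\Gamma$ is a sum of at most $2J$ independent nonnegative terms. By the Chernoff bounds for the normal and chi-square laws, each term exceeds $z$ with probability at most $2e^{-z}$. Each therefore has mean at most 2, and moment generating function at most $2/(1-\lambda)$ for $0\le\lambda<1$. Markov's inequality with $\lambda=z/(1+z)$ gives the tail bound. ∎

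### A.3 Proof of Theorem 2

The residuals $a_t-\hat s$ are independent of $y$, and their law does not depend on $\beta$. We treat them as part of the randomization, fix that randomization, and average over it at the end.

Since $T\phi_{k/T}(t)=\phi_k(\sqrt T\,t)$, we may multiply $y$, $\beta$, $\xi$ and $\ell$ by $\sqrt T$. Thus $y\sim\mathcal N(\beta,I_p)$, $c_j=k_j$, and $\rho$ now stands for $T\rho$. Let $\mathcal B$ be the event in the theorem, and let $\varphi$ be the standard normal density on $\mathbb R^p$.

*Step 1: an upper bound on the density $f_\pi$ of $y$.* Condition on the one-dimensional components of $\beta$ and on the norms of its other components. Those other components are then independent and uniform on spheres, so $f_\pi/\varphi$ factorizes over blocks. Write $t=\|y_j\|$ and $k=k_j$.

If $k=0$, the factor is at most $e^{t^2/2}=e^{\phi_0(t)}$. If $k\ge1$, let $\chi$ be one coordinate of a uniform unit vector in $\mathbb R^{k+1}$. The factor is

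$$\mathbb E\exp\big(\|\beta_j\|t\chi-\tfrac12\|\beta_j\|^2\big)\le\mathbb Ee^{t^2\chi^2/2}=e^{\phi_k(t)}\,\mathbb EW,\qquad W:=e^{t^2\chi^2/2-\phi_k(t)}.$$

By (2.2), $W\le\min\{(1-\chi^2)^{-k/2},\,e^{t^2/2}\}$. The law of $1-\chi^2$ is $\mathrm{Beta}(k/2,1/2)$, which has an increasing likelihood ratio with respect to $\mathrm{Beta}(k/2,1)$. So $\mathbb P(1-\chi^2\le z)\le z^{k/2}$, and hence $\mathbb P(W\ge z)\le1/z$. It follows that $\mathbb EW\le1+t^2/2$. On $\mathcal B$ we have $t^2\le N$, so

$$f_\pi(y)\le N^Je^{\Phi(y)}\varphi(y). \tag{A.1}$$

*Step 2: a finite family of priors.* For $v\in\mathcal V=\{1/N,2/N,\dots,N\}^J$, let $\pi_v$ make the $\beta_j$ independent $\mathcal N(0,v_jI)$ on their blocks. Put $G=\sum_j\frac{v_j}{1+v_j}\Pi_{E_j}$. The posterior of $\beta$ is $\mathcal N(Gy,G)$, and the marginal density of $y$ is

$$f_v(y)=\varphi(y)\exp\Big\{\tfrac12y^\top Gy-\sum_j\tfrac{k_j+1}2\log(1+v_j)\Big\}.$$

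Fix $y\in\mathcal B$, and choose $\xi\in\mathcal U_\rho$ with $u^\top\xi<\ell$. Lemma 1(b) gives $\|\xi\|\le\|y\|+2\sqrt\rho\le\sqrt N$. By Lemma 1(a),

$$\phi_{k_j}^*(\|\xi_j\|)=\inf_{v_j>0}\Big\{\tfrac12\|\xi_j\|^2(1+1/v_j)+\tfrac{k_j}2\log(1+v_j)\Big\}.$$

Rounding $v_j\le N$ up to the grid raises the expression by at most $k_j/(2N)\le1/2$. Lowering $v_j>N$ to $N$ raises it by at most $\|\xi_j\|^2/(2N)\le1/2$. So some $v\in\mathcal V$ satisfies

$$\tfrac12\xi^\top G^{-1}\xi+\sum_j\tfrac{k_j}2\log(1+v_j)\le\Phi^*(\xi)+J/2. \tag{A.2}$$

For this $v$ let $q=\|G^{-1/2}(\xi-Gy)\|$. Then $1+q\le1+\sqrt{N(N+1)}+\sqrt N\le3N$. The Cauchy–Schwarz inequality and the lower bound on Mills' ratio give

$$\mathbb P_{\pi_v}(u^\top\beta<\ell\mid y)\ge\mathbb P_{\pi_v}(u^\top\beta\le u^\top\xi\mid y)\ge\frac{e^{-q^2/2}}{\sqrt{2\pi}(1+q)}\ge\frac{e^{-q^2/2}}{9N}.$$

This also holds when $u=0$, since the probability is then one.

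Now $q^2=\xi^\top G^{-1}\xi-2\xi^\top y+y^\top Gy$. Using (A.2), then $\mathcal I(\xi)\le\rho$ and $N\ge9$, and then (A.1), we obtain

$$f_v(y)\,\mathbb P_{\pi_v}(u^\top\beta<\ell\mid y)\ge\frac{\varphi(y)\,e^{\xi^\top y-\Phi^*(\xi)}}{9N\{e(1+N)\}^{J/2}}\ge\frac{\varphi(y)\,e^{\Phi(y)-\rho}}{N^{3J}}\ge\frac{e^{-\rho}f_\pi(y)}{N^{4J}} .$$

*Step 3: summation.* Sum the left side over all $N^{2J}$ elements of $\mathcal V$. Integrate over $y$ and the randomization. The guarantee holds at every $\beta$, so it holds under every $\pi_v$. Therefore

$$N^{2J}\delta\ge\sum_{v\in\mathcal V}\mathbb P_{\pi_v}(u^\top\beta<\ell)\ge e^{-\rho}N^{-4J}\,\mathbb P_\pi(\mathcal B).\qquad∎$$

### A.4 Proof of Theorem 3

Write $(m_0,\beta_0)$ for the unrotated parameters, and $(m,\beta)=(Om_0,O\beta_0)$. Let $w=L^\top u$ and $\rho=\rho(\delta_T)$.

*Step 1: the competitor is robust.* Given $R$, the density of $O$ is proportional to $\exp(Tx^\top Om_0)$. It is unchanged if $O$ is multiplied on the left by a tier-preserving orthogonal map that fixes $x$. So the law of $\beta$ given $R$ has the invariance required in Theorem 2.

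Take $N=\lceil T^{K+2}\rceil$. By Assumption 3 and (3.1), $T(\|y\|+2\sqrt\rho)^2\le N$ with probability tending to one. Since $u^\top\xi=(\Pi_Vu)^\top\xi$ for $\xi\in V$, Theorem 2 and (3.1) give

$$\mathbb P(\Pi_Vu\notin\mathcal C_\rho)\le T^{12(K+3)M}\cdot T^{-K_1M}\cdot eT^{8M}+o(1)\to0 .$$

*Step 2: estimation of $\Pi_Vm$.* Condition on $O$ and $y$, so that $x\sim\mathcal N(m,I_p/T)$. Apply Theorem 1 and Lemma 1(b) to $x$, with the lines $\operatorname{span}(y_h)$ and their complements in $H_h$ as blocks. The associated subspace is again $V$, and the associated James–Stein estimate is $\hat m$. Hence

$$\mathbb E\|\hat m-\Pi_Vm\|^2\le32M/T. \tag{A.3}$$

*Step 3: directions outside $V$ earn nothing.* Let $v$ be the unit vector in the direction of $\bar\Lambda^{-1/2}u$, with $v=0$ if $u=0$. Given all the data, the density of $O$ is proportional to $\exp\{T(x^\top Om_0+y^\top O\beta_0)\}$. So the conditional law of $m$ is invariant under the orthogonal maps of each space $H_h\cap V^\perp$. This space has dimension $p_h-2$ if $p_h\ge3$, and is zero otherwise.

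The component of $m$ in this space equals that of $m-x$, so its squared norm is at most $\|m_h-x_h\|^2$. Cross terms between tiers vanish by symmetry. Thus

$$\mathbb E\big[(v^\top\Pi_{V^\perp}m)^2\big]\le\sum_{h:\,p_h\ge3}\frac{\mathbb E\|m_h-x_h\|^2}{p_h-2}\le\frac{3M}T. \tag{A.4}$$

*Step 4: comparison.* We have $\theta(w)=m^\top\Lambda^{-1/2}u/\|\Lambda^{-1/2}u\|$. The unit vectors in the directions of $\Lambda^{-1/2}u$ and $\bar\Lambda^{-1/2}u$ differ by at most $\epsilon$. So $|\theta(w)-v^\top m|\le\epsilon\sqrt K$.

Define $\hat\theta(u)=\hat m^\top\bar\Lambda^{-1/2}u/\|\bar\Lambda^{-1/2}u\|$, with $\hat\theta(0)=0$. Since $\mathcal C_\rho$ is a cone, the solution $\hat u$ of (2.4) maximizes $\hat\theta$ over it, and $\hat\theta(\hat u)\ge0$. Also $\Pi_V$ commutes with $\bar\Lambda$. On the event $\Pi_Vu\in\mathcal C_\rho$, therefore,

$$v^\top\hat m=\|\Pi_Vv\|\,\hat\theta(\Pi_Vu)\le\hat\theta(\hat u).$$

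Together with (A.3) and (A.4), this gives $\theta(w)\le\hat\theta(\hat u)+O_P(\epsilon+\sqrt{M/T})$. Finally, $\hat u\in V$, so

$$|\theta(\hat w_{\delta_T})-\hat\theta(\hat u)|\le\|\hat m-\Pi_Vm\|+\epsilon\sqrt K. \tag{A.5}$$

Another use of (A.3) completes the proof. ∎

### A.5 Proof of Theorem 4

Dividing the scores by $\sqrt\omega$ reduces the problem to $\omega=1$.

*The limiting problem.* Use the orthonormal basis of $V$ obtained from $(x,y)$ by Gram–Schmidt. By the law of large numbers, the coordinates of $x$ and $y$ converge in probability to

$$x=(\sqrt{A+c},\,0),\qquad y=(t_1,t_2),\qquad t_1=\frac B{\sqrt{A+c}}<0,\quad t_2^2=C+c-t_1^2>c .$$

By (A.3), the coordinates of $\hat m$ converge to the vector $g$ determined by $g^\top x=A$ and $g^\top y=B$. In the limit $\Phi(z)=z_1^2/2+\phi_c(z_2)$, which gives $\nabla\Phi(y)^\top x=B$ and $\nabla\Phi(y)^\top y=C$.

Suppose $u=\alpha_1x+\alpha_2y$ has $\mathcal R(u)>0$ and $g^\top u>0$. By convexity $\nabla\Phi(y)^\top u>0$. So $A\alpha_1+B\alpha_2>0$ and $B\alpha_1+C\alpha_2>0$. Since $B<0$ and $AC>B^2$, $u$ is a positive multiple of $x+\zeta y$ for some $\zeta\in(\zeta_0,\zeta_1)$.

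For $u=x+\zeta y$ with $\zeta\in[\zeta_0,\zeta_1]$, we have $g^\top u/\|u\|=\Theta(\zeta)$. Its first coordinate $u_1=(A+c+B\zeta)/\sqrt{A+c}$ is positive. Along the ray

$$y-\lambda u=\big(t_1-\lambda u_1,\ (1-\lambda\zeta)t_2\big),$$

the term $z_1^2/2$ is therefore increasing. So $\Phi$ attains its minimum on the ray no later than the point where $z_2=\sqrt c$.

Up to that point, $\phi_c(z_2)$ equals $\frac12\{z_2^2-c-c\log(z_2^2/c)\}$. Beyond it, $\phi_c$ is at most that expression. We may thus use the expression on all of $0\le\lambda<1/\zeta$, which gives

$$\mathcal R(u)=\max_{0\le\lambda<1/\zeta}\big\{\lambda u^\top y-\tfrac12\lambda^2\|u\|^2+c\log(1-\lambda\zeta)\big\}=\mathcal E(\zeta).$$

*Monotonicity.* The maximand is concave, with slope $B+C\zeta$ at zero. So $\mathcal E(\zeta_0)=0$, and for $\zeta>\zeta_0$ the maximum and the maximizer are positive. With $b=\lambda\zeta$,

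$$y-\lambda u=\big((1-b)t_1-b\sqrt{A+c}/\zeta,\ (1-b)t_2\big).$$

For fixed $b\in(0,1)$, the absolute value of the first coordinate decreases strictly in $\zeta$. Hence $\mathcal E$ increases strictly. Moreover, for $\zeta\ge0$,

$$\sigma^3(\zeta)\,\Theta'(\zeta)=Bc-\zeta\{A(C+c)-B^2\}<0 .$$

*Part (a).* From (3.1) and $\Gamma\ge Z_1^2/2$ we get $\rho(\delta)\to\rho$. By Lemma 1(c), $\hat\theta(\hat u)$ is the maximum of zero and of $\hat m^\top u$ over unit vectors $u\in V$ with $\mathcal R(u)\ge\rho(\delta)$.

The function $\mathcal R$ is jointly continuous in the unit vector $u$, in $y$ and in $c$. By compactness, limit points of feasible vectors are feasible in the limit, so $\hat\theta(\hat u)\le\mathcal F(\rho)+o_P(1)$. Conversely, any $\zeta$ with $\mathcal E(\zeta)>\rho$ gives a feasible direction with probability tending to one. Hence $\hat\theta(\hat u)\to\mathcal F(\rho)$ in probability, and (A.3) and (A.5) prove (a).

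*Part (b).* Assumption 3 holds for some $K>\rho$. Apply Theorem 3 with $M=1$ and $\delta_T=e^{-\rho T}T^{K_1}$. Since $\rho(\delta_T)\to\rho$, the argument for (a) applies to $\hat w_{\delta_T}$. The law of its SR does not depend on $O$.

*Part (c).* Return to general $\omega$, and put $\Delta=B+C\zeta$. The maximand in (3.2) is strongly concave and equals

$$\lambda\Delta-\tfrac12\lambda^2\{\omega\sigma^2(\zeta)+c\omega^2\zeta^2\}+O(\lambda^3).$$

So $\mathcal E(\zeta)=\Delta^2/(2\nu^2)+O(\Delta^3)$. This gives $\mathcal E^{-1}(\rho)=\zeta_0+\nu\sqrt{2\rho}/C+O(\rho)$. Expanding $\Theta$ at $\zeta_0$ proves (c). ∎

### A.6 Proof of Theorem 5

Condition on $R$. Let $Y=T^{-1/2}[a_1-s,\dots,a_T-s]$ and $n=\mathbf 1/\sqrt T$. Then $\hat s-s=Yn$ and $\hat\Omega=Y(I_T-nn^\top)Y^\top$. The law of $Y$ is invariant under right multiplication by orthogonal matrices. We may therefore fix $Y$ and let $n$ be uniform on the unit sphere $\mathbb S\subset\mathbb R^T$.

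Put $\mathsf K=Y^\top SY$ and $g=Y^\top(h+Ss)$, so that $Y^\top w=g+\mathsf Kn$. Then

$$f:=w^\top(\hat s-s)=n^\top(g+\mathsf Kn),\qquad q:=w^\top\hat\Omega w=\|g+\mathsf Kn\|^2-f^2 .$$

The $\kappa_i$ are the eigenvalues of the compression of $\mathsf K$ to $n^\perp$. Consider the map

$$\Psi(n,\alpha)=\alpha n-\mathsf Kn-g\qquad\text{on }\{(n,\alpha)\in\mathbb S\times\mathbb R:\alpha>\kappa_1(n)\}.$$

It satisfies $\|\Psi\|^2=(\alpha-f)^2+q$. Its differential $(\dot n,\dot\alpha)\mapsto(\alpha I-\mathsf K)\dot n+\dot\alpha n$ is block triangular with respect to $n^\perp\oplus\mathbb Rn$. So its Jacobian is $\prod_i(\alpha-\kappa_i)$.

We claim that almost every $z\in\mathbb R^T$ has at most three preimages. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathsf K$. For almost every $z$, all coordinates $z_i'$ of $z+g$ in a fixed orthonormal eigenbasis are nonzero. Then $\Psi(n,\alpha)=z$ forces $\alpha$ not to be an eigenvalue, and

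$$n=(\alpha I-\mathsf K)^{-1}(z+g),\qquad\sum_i\frac{z_i'^2}{(\alpha-\lambda_i)^2}=1 .$$

By interlacing, $\alpha>\kappa_1\ge\lambda_2$. The sum is strictly decreasing on $(\lambda_1,\infty)$ and strictly convex on $(\lambda_2,\lambda_1)$. This proves the claim.

The function $\psi(z)=\|z\|^{-T-1}\mathbb I(\|z\|\ge1)$ integrates to the surface area of $\mathbb S$. The area formula thus gives

$$\mathbb E_n\int_{\kappa_1}^\infty\prod_i(\alpha-\kappa_i)\,\psi(\Psi(n,\alpha))\,d\alpha\le3 .$$

If $1+f\le\kappa_1$, then $\mathcal D_w(f)=0$. Otherwise, restrict the integral to $\alpha=f+\tau$ with $\tau\ge1$. There the product is at least $\prod_i(1+f-\kappa_i)$, and $1\le\|\Psi\|^2\le\tau^2(1+q)$. So the integral is at least

$$\mathcal D_w(f)\int_1^\infty\tau^{-T-1}d\tau=\mathcal D_w(f)/T .$$

This proves the moment bound.

If $w^\top s<0$, then $w^\top\hat s<f$, and $\mathcal D_w$ is nondecreasing. By Markov's inequality, a given candidate both passes and misses the floor with conditional probability at most $\delta/|\mathcal G|$. A union bound finishes the proof. ∎

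### A.7 Proof of Proposition 1

Let grid points converge to a fixed pair $(\lambda,\zeta)$ with $\zeta\le\zeta_1$, and put $\Delta=B+C\zeta$. In probability,

$$w^\top\hat s\to\lambda(\Delta+c\omega\zeta),\qquad w^\top\hat\Omega w\to\lambda^2\omega\sigma^2(\zeta).$$

The second limit uses the independence of $\hat\Omega$ and $w$.

The $\kappa_i$ are $\lambda\zeta\omega$ times the eigenvalues of $Z^\top Z/T$, where $Z$ is a $p\times(T-1)$ standard Gaussian matrix. The empirical mean and variance of these eigenvalues both tend to $c$. Their maximum is below $(2+\sqrt c)^2$ with probability tending to one. For small $\lambda$, Taylor's formula therefore gives

$$\frac1T\log\mathcal D_w(w^\top\hat s)=\lambda\Delta-\frac{\lambda^2}2\{\Delta^2+c\omega^2\zeta^2+\omega\sigma^2(\zeta)\}+O(\lambda^3)+o_P(1).$$

With $\lambda=\Delta/\nu^2$ and small $\Delta>0$, the right side is $\Delta^2/(2\nu^2)+O(\Delta^3)+o_P(1)$.

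Take $\Delta=\nu\sqrt{2\rho}+K_3\rho$, with $K_3$ large and then $\rho$ small. The deterministic part then exceeds $\rho$. Since $|\mathcal G|=T^4$, this candidate passes with probability tending to one. On that event, the selected multiplier is at most $\zeta_0+\Delta/C+o(1)$.

The SR of $\Sigma^{-1}(\hat\mu+\zeta\hat s)$ converges to $\Theta(\zeta)$ uniformly on $[0,\zeta_1]$, and $\Theta$ is decreasing there. So the selected portfolio has SR at least $\Theta(\zeta_0+\Delta/C)-o_P(1)$. By Theorem 4(c), this is $\mathcal F(\rho)-O(\rho)-o_P(1)$. ∎
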